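# A general criterion for consistent estimation in networks with many communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the edge probabilities of a latent variable network can be estimated consistently by any method. The latent space, the distribution of memberships, the number of communities and the degrees may all depend on the number of nodes $n$. We prove that the mutual information and the optimal risk are given by the cavity formula, which involves only one node, with a non-asymptotic error that does not depend on the latent dimension. We also prove a criterion that holds for every sparse network. Consistency requires that one node can be learned from $n$ labelled nodes, and it is possible if one node can be learned from slightly fewer than $n/2$. The constant $1/2$ is sharp. As an application, we find the exact threshold and limiting error of the mixed membership stochastic blockmodel with weak contrast and up to $o(n/\log^2 n)$ communities.

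## 1 Introduction

The stochastic blockmodel (SBM), the mixed membership stochastic blockmodel (MMSB) [2] and the degree corrected mixed membership model (DCMM) [14] give each node a hidden label and draw edges independently given the labels. Their consistency theory is usually developed for one algorithm and one model at a time [14, 17]. Qing [22] compares such results through a separation condition and a sharp threshold. That criterion applies to spectral methods on balanced networks with a bounded number $K$ of communities. The paper ends by asking for a criterion that covers all methods, models beyond blockmodels, unbalanced networks and large $K$. We give such a criterion for networks with independent random labels.

The cavity method predicts that the optimal error is determined by a fixed point equation for a single node [8]. For bounded degrees, the resulting formula is proved in [7] under a convexity condition, and in [25] for two symmetric communities. For two general communities, [10] proves one inequality, and [11] shows that the limit, if it exists, is a critical value of the predicted functional. Diverging degrees with fixed rank are treated in [9, 16]. Growing rank has been studied under Gaussian noise, for rank $o(n^{1/20})$ in [23] and, with a scalar formula, for rank $o(\sqrt{\log n})$ in [5]. Table 1 compares these results with ours.

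**Table 1.** Exact formulas for the mutual information.

| | Model | Communities or rank | Degree |
|---|---|---|---|
| [7] | SBM with a convexity condition | fixed | bounded |
| [25] | symmetric SBM | 2 | bounded |
| [9, 16] | two-community SBM, Gaussian low rank | fixed | diverging |
| [23] | Gaussian low rank | $o(n^{1/20})$ | n/a |
| Corollary 3.4 | any continuous kernel, any prior | unrestricted | $o(\sqrt n)$ |
| Theorem 5.1 | MMSB with weak contrast | $o(n/\log^2n)$ | up to order $n$ |

Our contributions are the following.

(i) We prove the cavity formula for the mutual information and the Bayes risk uniformly over models (Theorem 3.3). No assumption is made on rank, smoothness beyond continuity, balance, pure nodes or convexity.

(ii) For every sparse network, we show that consistency is decided by a supervised problem for one node, up to a factor two in its sample size (Theorem 4.1). This factor cannot be improved.

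(iii) We determine the phase diagram of MMSB with many communities and weak contrast, including Dirichlet memberships (Theorem 5.1).

Section 2 introduces the model, Section 3 gives the formula, and Section 4 gives the criterion. Section 5 treats MMSB, and Section 6 concludes. Proofs are in the appendices.

***Notations.*** $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy, with natural logarithms. $\mathrm{kl}(a\|b)$ is the relative entropy between Bernoulli laws. The mass of a measure $h$ is $|h|$, the transpose of $x$ is $x'$, and $e_k$ is the $k$-th coordinate vector. The constant $C$ may change from line to line and depends only on the number $R$ in Assumption (A1).

## 2 Latent variable network model

Let $\mathcal X$ be a compact metric space, $\pi$ a probability measure on it, and $W:\mathcal X^2\to[0,1]$ a continuous symmetric function. Generate
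$$X_i\overset{iid}{\sim}\pi,\qquad \Omega(i,j)=W(X_i,X_j),\qquad A(i,j)\sim\mathrm{Bernoulli}(\Omega(i,j)),\quad 1\le i<j\le n. \tag{2.1}$$

**Definition 2.1.** Model (2.1) is the latent variable model $LVM_n(\pi,W)$. Each of $\mathcal X,\pi,W$ may depend on $n$.

For MMSB, $X_i$ is the $i$-th row of the membership matrix $\Pi$ and $W(x,y)=x'Py$. SBM is the case in which all nodes are pure. For DCMM, $X_i$ is that row multiplied by the degree parameter.

To locate thresholds we vary the amount of data. A pair observed at *rate* $t>0$ yields $\lceil t\rceil-1$ conditionally independent copies of $A(i,j)$, and one last copy with probability $t-\lceil t\rceil+1$. Let $A_t$ be the data when every pair has rate $t$, so that $A_1=A$ and $A_0$ is empty. The Bayes risk is
$$r_n(t)=\min_{\hat\Omega}\ \mathbb E\,\mathrm{kl}\big(\Omega(1,2)\,\|\,\hat\Omega(A_t)\big),$$
and the posterior mean attains it. Put $r_n=r_n(1)$ and $r_\varnothing=r_n(0)$.

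We say that *consistent estimation is possible* if $r_n=o(r_\varnothing)$. When $W$ and $1-W$ each vary by a bounded factor, this means $\mathbb E\|\hat\Omega-\Omega\|_F^2=o(\mathbb E\|\Omega-\mathbb E\Omega\|_F^2)$, with diagonals omitted.

***The one-node problem.*** Fix a reference probability $p\in(0,1)$. Set $\Phi(v)=\mathrm{kl}(v\|p)$ and $\bar\Phi=\mathbb E\Phi(\Omega(1,2))$. Let $\mathcal P$ be the compact space of probability measures on $\mathcal X$, and identify $x$ with $\delta_x$. For $m,z\in\mathcal P$ and finite measures $q,h$ on $\mathcal P$, put
$$W(m,z)=\iint W\,dm\,dz,\qquad \varphi(m,z)=\Phi(W(m,z)),\qquad \mathcal E(q,h)=\iint\varphi\,dq\,dh.$$
A *state* is a probability measure on $\mathcal P$ with mean $\pi$, that is, the law of a posterior of $X\sim\pi$. The state of full knowledge is $\iota=\mathrm{Law}(\delta_X)$.

Take one node with label $X\sim\pi$. Draw *probes* $z\in\mathcal P$ from a Poisson process of intensity $nh$, and let each probe return an independent $\mathrm{Bernoulli}(W(X,z))$ *answer*. Let $Y_h$ denote the probes and their answers. Define:

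- $T(h)$, the law of the posterior of $X$ given $Y_h$;
- $\psi(h)$, the relative entropy of $Y_h$ with respect to the same probes with independent $\mathrm{Bernoulli}(p)$ answers.

The cavity formula is
$$V(t)=\max_{q\,:\,q=T(tq)}\Big\{\psi(tq)-\frac{tn}{2}\mathcal E(q,q)\Big\},\qquad r^*(t)=\bar\Phi-\mathcal E(q_t,q_t), \tag{2.2}$$
where $q_t$ is any maximizer. One exists by Lemma A.3.

## 3 Information and risk under LVM

Assume that

- (A1) $p\le 1/2$ and $W\le\min(Rp,3/4)$, where $R\ge1$.
- (A2) $\Phi(W(x,y))\le\tau$ and $n\int\Phi(W(x,\cdot))\,d\pi\le S$ for all $x,y$, where $1\le S\le n\tau$.

Assumption (A2) only names two numbers: $\tau$ bounds the signal in one pair, and $S$ bounds the signal at one node. In a balanced blockmodel with comparable edge probabilities, $\tau$ is of the order of $(p_{\rm in}-p_{\rm out})^2/p_{\rm in}$, the squared separation of [22], and $S$ is of order $1+n\tau/K$.

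For $N\ge n$, consider $N$ nodes from the same $(\pi,W)$, with every pair observed at rate $tn/N$. Let $NF_N(t)$ be the relative entropy of these data with respect to independent $\mathrm{Bernoulli}(p)$ observations on the same pairs. Our main estimate says that doubling the number of nodes while halving the rate changes little.

**Lemma 3.1 (Doubling).** Under (A1) and (A2), for $N\ge n$ and $t\in[0,2]$,
$$|F_N(t)-F_{2N}(t)|\le CS\,(\tau Sn/N)^{1/12}.$$

Repeated doubling makes the graph of observed pairs locally a tree, and does not change the one-node problem.

**Lemma 3.2 (Tree limit).** Under (A1) and (A2), with $n,\pi,W$ fixed, $F_N(t)\to V(t)$ as $N\to\infty$ for every $t\in[0,2]$.

These lemmas give the main result.

**Theorem 3.3.** Under $LVM_n(\pi,W)$, suppose (A1) and (A2) hold. For $t\in[0,2]$,
$$\Big|\frac1nI(X;A_t)-\Big(\frac{tn}{2}\bar\Phi-V(t)\Big)\Big|\le CS(\tau S)^{1/12}.$$
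Moreover, for $0<\beta\le t\le2-\beta$,
$$r^*(t+\beta)-\frac{CS(\tau S)^{1/12}}{\beta n}\ \le\ r_n(t)\ \le\ r^*(t-\beta)+\frac{CS(\tau S)^{1/12}}{\beta n}.$$

The trivial bounds on the information per node and on the risk are $S$ and $S/n$. The errors are negligible on these scales when $\tau S\to0$. The shift $\beta$ allows for jumps of $r^*$, which do occur (Section 5).

Taking $p=\rho$, $R=1$, $\tau=2\rho$ and $S=2n\rho$ gives a statement with no structural assumption.

**Corollary 3.4.** If $W\le\rho\le1/2$ and $n\rho\ge1$, the error in the formula for $I(X;A)/n$ is at most an absolute constant times $n\rho\,(n\rho^2)^{1/12}$. It is $o(n\rho)$ when $n\rho=o(\sqrt n)$, and $o(1)$ when $n\rho=o(n^{1/14})$.

This covers MMSB and DCMM with any $K$, any connectivity matrix, any membership distribution and any degree heterogeneity.

**Remark 3.5 (Comparison to [7, 10, 11, 16]).** These works fix the label space and then let $n\to\infty$. In Theorem 3.3 the posterior of one node may live in a space of arbitrarily large dimension, and the network may contain many short cycles. Lemma 3.1 handles both difficulties. Its proof compresses posterior marginals into a few samples, and then shows that these samples carry too little information to be correlated with the rest of the network in a way that matters.

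**Remark 3.6 (Borrowed tools).** Interpolation between one system and two halves is due to [12]. Revealing labels to remove correlations comes from [20, 7]. We use the coupling of [18] and the change of measure of [19]. Lemma 3.2 combines the node-addition scheme of [3, 7, 11], concentration of marginals in the spirit of [6], monotone iteration as in [15], and the Hamilton–Jacobi viewpoint of [10].

## 4 One-node criterion

Suppose an oracle gives the edges from one node, with unknown label $X$, to $k$ independent nodes with known labels. Let $r_k^{\rm or}$ be the Bayes risk for estimating $W(X,y)$ at a new known label $y\sim\pi$. This is an ordinary regression problem with $k$ observations.

Choose $0\le a<b\le 1$ with $a\le W\le b$, and put
$$\eta=\frac{(b-a)^2}{b(1-a)}\le b.$$
Thus $\eta\to0$ for every sparse network, and also for dense networks with vanishing contrast.

**Theorem 4.1.** Let $W$ be any symmetric measurable kernel on any probability space. For $\beta\in(0,1)$ and $k=\lfloor(1-\beta)(n-1)/2\rfloor$,
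$$(1-\eta)\,r^{\rm or}_n\ \le\ r_n\ \le\ \frac2\beta\Big(r^{\rm or}_k+\big(\sqrt\eta+n^{-1/2}\big)r_\varnothing\Big).$$

Assumptions (A1) and (A2) are not needed here. Theorems 4.1 and 3.3 immediately give the following criterion.

**Corollary 4.2.** Consider any sequence of models with $\eta\to0$ and $r_\varnothing>0$.

- *step 1.* If $r_n^{\rm or}/r_\varnothing$ does not tend to zero, no method is consistent.
- *step 2.* If $r^{\rm or}_{\lfloor cn\rfloor}=o(r_\varnothing)$ for some $c<1/2$, consistent estimation is possible.
- *step 3.* Suppose also that the models are as in Section 2, that (A1) and (A2) hold with $R$ fixed, that $\tau S\to0$, and that $S=O(nr_\varnothing)$. Then consistent estimation is possible if $r^*(t)=o(r_\varnothing)$ for some $t<1$, and only if $r^*(t)=o(r_\varnothing)$ for every $t\in(1,2]$.

**Remark 4.3.** Oracle problems are known to govern exact recovery and minimax rates in blockmodels with strong enough signal [1, 26]. Theorem 4.1 needs no model structure. The factor $1/2$ arises because each edge is shared by two unknown labels, and Corollary 5.2 shows that it cannot be raised. The proof uses the comparison with erasure channels from [21].

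## 5 Mixed membership stochastic blockmodel with many communities

Let $(w_a)_{a\ge1}$ be random nonnegative weights with sum one, whose law does not depend on $n$. Let $c_1,c_2,\ldots$ be independent and uniform on $\{1,\dots,K\}$, independent of the weights. The rows of $\Pi$ are independent copies of $\sum_aw_ae_{c_a}$, and
$$W(x,y)=p_{\rm out}+(p_{\rm in}-p_{\rm out})\,x'y.$$
Let $\nu=\mathbb E\sum_{a:w_a>0}\delta_{w_a}$, and define
$$b_\theta=\int_{[\theta,1]}w^2\,\nu(dw),\qquad G(\lambda)=\sup_{\theta>0}\Big\{\frac\lambda2b_\theta^2-\nu([\theta,1])\Big\}.$$
Values $\theta>1$ contribute zero. The function $G$ is convex.

**Theorem 5.1.** Suppose $K\to\infty$, $K\log^2K=o(n)$, $p_{\rm out}\le1/2$, $p_{\rm in}/p_{\rm out}\to1$, and
$$\frac{n(p_{\rm in}-p_{\rm out})^2}{2p_{\rm out}(1-p_{\rm out})K\log K}\to\lambda\in(0,\infty).$$
Then $I(\Pi;A)/(n\log K)\to\lambda b_0^2/2-G(\lambda)$. If $G$ is differentiable at $\lambda$, then
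$$\lim\frac{r_n}{r_\varnothing}=\lim\frac{\mathbb E\,\mathrm{Var}\big((\Pi\Pi')(1,2)\mid A\big)}{\mathrm{Var}\big((\Pi\Pi')(1,2)\big)}=1-\frac{2G'(\lambda)}{b_0^2}.$$
In particular, the threshold for improving on the trivial estimator is
$$\lambda_c=\inf_{\theta>0:\,b_\theta>0}\frac{2\nu([\theta,1])}{b_\theta^2}.$$

**Corollary 5.2.** Under the conditions of Theorem 5.1:

(i) Suppose there are $d$ weights, each equal to $1/d$. The relative error tends to $1$ for $\lambda<2d^3$ and to $0$ for $\lambda>2d^3$. However, $r^{\rm or}_{\lfloor cn\rfloor}=o(r_\varnothing)$ whenever $c\lambda>d^3$. Hence step 2 fails for every $c>1/2$.

(ii) Suppose the rows of $\Pi$ are $\mathrm{Dirichlet}(\alpha/K,\ldots,\alpha/K)$ with $\alpha>0$ fixed. Then $\nu(dw)=\alpha w^{-1}(1-w)^{\alpha-1}dw$. The limiting error is positive for finite $\lambda$ and tends to zero as $\lambda\to\infty$. For $\alpha=1$,
$$\lambda_c=\min_{0<y<1}\frac{4\log(1/y)}{(1-y)^2}\approx9.82.$$

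**Remark 5.3 (Comparison to [4, 13, 22]).** The critical separation $|p_{\rm in}-p_{\rm out}|/\sqrt{p_{\rm in}}$ is therefore of order $\sqrt{K\log K/n}$. For pure nodes and fixed large $K$, this order was found in [4]. For Dirichlet memberships and fixed $K$, the polynomial time method of [13] works above separation about $(\alpha+1)K/\sqrt n$. The bound in [22] needs separation much larger than $K^2\sqrt{\log n/n}$, although it concerns an efficient algorithm and a stronger, row-wise loss.

## 6 Conclusion

Consistency in a sparse latent variable network is governed by one node. A supervised problem decides it up to a sharp factor two, and the cavity formula gives the exact threshold and risk when $\tau S\to0$ and $S=O(nr_\varnothing)$.

These results concern Bayes risk with known $(\pi,W)$, and we make no claim that the optimal estimator can be computed in polynomial time. The exponent $1/12$ is not optimized. We do not know whether $\tau\to0$ alone is enough for the cavity formula.

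## Appendix A Basic properties

We often use the Donsker–Varadhan inequality
$$\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f.\tag{DV}$$

### A.1 Experiments

We consider experiments on nodes with i.i.d. labels that have three parts:

- pair $\{i,j\}$ is observed at rate $t_{ij}$, with $\sum_jt_{ij}\le2n$;
- each node receives its own copy of $Y_h$;
- the labels of a set of *pinned* nodes, chosen independently of $X$, are revealed.

All binary observations are called answers. Let $D$ be the data and $\mu_i$ the posterior of $X_i$. Let $D^-$ be $D$ without the last copy for the pair under discussion.

Let $Z(D)$ be the probability of the answers, given the numbers of copies, the probes and the pinned labels, divided by their probability as independent $\mathrm{Bernoulli}(p)$ variables. Put $\mathcal F=\mathbb E\log Z(D)$.

By the chain rule, one more answer with mean $f(X)$ raises $\mathcal F$ by $\mathbb E\Phi(\mathbb E[f(X)|D])$, whatever the law of $X$. By Jensen's inequality this increment grows when $D$ becomes more informative. Hence, with left derivatives at integer rates,
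$$\frac{\partial\mathcal F}{\partial t_{ij}}=E_{ij}:=\mathbb E\Phi\big(\mathbb E[\Omega(i,j)|D^-]\big)\in[0,S/n],\qquad \partial_g\mathcal F=n\sum_i\mathbb E\int\varphi(\mu_i,z)\,g(dz). \tag{A.1}$$
Here $\partial_g$ is the derivative in $h$ in direction $g$. In particular, $\partial_g\psi(h)=n\mathcal E(T(h),g)$.

For a set $U$ of unpinned nodes, independence of the labels and (A2) give
$$\sum_{i\in U}I(X_i;D)\le I(X_U;D)\le\sum_{i\in U}I(X_i;D\mid X_{-i})\le|U|(2+|h|)S. \tag{A.2}$$
Pinning $U$ raises $\mathcal F$ by exactly $I(X_U;D)$.

The pair $(X,D)$ is a function of independent variables $\omega_i$. Here $\omega_i$ contains $X_i$ and the randomness for the pin of $i$, its probes and their answers, and the pairs $\{i,j\}$ with $j<i$.

Fix a set $M$ of nodes and delete every answer that involves $M$. The new value of $\log Z$ does not depend on $(\omega_i)_{i\in M}$. Let $\ell_M$ be the old value minus the new one. It is the log-likelihood ratio of the deleted answers given the rest of the data. Let $\ell_M^*$ be their log-likelihood ratio given $X$. Summing over the deleted answers gives
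$$\mathbb Ee^{-\ell_M}\le1,\qquad\mathbb Ee^{\ell_M-\ell^*_M}\le1. \tag{A.3}$$
This remains true when nodes receive further conditionally independent answers of any fixed kind.

### A.2 Inequalities for one answer

**Lemma A.1.** Assume (A1) and let $v,v'\in\mathcal J=[0,\min(Rp,3/4)]$.

(i) $C^{-1}(v-p)^2/p\le\Phi(v)\le C(v-p)^2/p$.

(ii) $|\Phi(v')-\Phi(v)|\le\alpha\Phi(v)+C\alpha^{-2}(v'-v)^2/p$ for $0<\alpha\le1$.

(iii) If $\hat v$ is the average of $L$ independent copies of $\xi\in\mathcal J$ and $\mathbb E\xi=v$, then $0\le\mathbb E\Phi(\hat v)-\Phi(v)\le C\,\mathbb E\Phi(\xi)/L$.

*Proof.* Part (i) follows from $\Phi''\ge1/(Rp)$ on $\mathcal J$ and $\Phi(v)\le(v-p)^2/(p(1-p))$.

For (ii), there are three cases.

- If $v,v'\ge p/4$, the left side is at most $C|v'-v|(|v-p|+|v'-v|)/p$.
- If $|v'-v|\ge p/4$, it is at most $Cp\le C(v'-v)^2/p$.
- Otherwise $v,v'\le p/2$. Then $\Phi(v)\ge p/C$, and the left side is at most $Cp(|v'-v|/p)^{2/3}$.

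Young's inequality finishes the first and third cases.

In (iii), the difference equals $\mathbb E\,\mathrm{kl}(\hat v\|v)\le4\mathrm{Var}(\xi)/(Lv)$. If $v\ge p/2$, use (i). Otherwise use $\mathrm{Var}(\xi)\le Rpv$ and $\mathbb E\Phi(\xi)\ge\Phi(v)\ge p/C$. ∎

**Lemma A.2.** Let $B$ be an answer whose mean lies in $[a,b]$ and is a function of $\xi$. If $B$ is independent of $U$ given $\xi$, then $I(U;B)\le\eta I(U;\xi)$.

*Proof.* Write the mean as $v=a+(b-a)\theta$. Generate a $\mathrm{Bernoulli}(\theta)$ bit $B_0$ and then draw $B$ with mean $a+(b-a)B_0$. Since $v(1-v)\ge b(1-a)\theta(1-\theta)$, the difference of binary entropies $\eta H(\theta)-H(v)$ is concave in $\theta$. Hence $I(U;B)\le\eta I(U;B_0)\le\eta I(U;\xi)$. ∎

Let $r_n^-(t)$ be the Bayes risk without the last copy of $A(1,2)$. Applying Lemma A.2 conditionally on the other data, with $U$ a fresh copy of $A(1,2)$, gives
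$$(1-\eta)\,r_n^-(t)\le r_n(t)\le r_n^-(t). \tag{A.4}$$

### A.3 The order on states

Write $q\preceq q'$ if $q,q'$ are the laws of some $m,m'$ with $\mathbb E[m'|m]=m$. Put
$$\mathcal B_{t,h}(q)=\psi(h+tq)-\frac{tn}2\mathcal E(q,q),\qquad V(t,h)=\max_{q=T(h+tq)}\mathcal B_{t,h}(q).$$

**Lemma A.3.**

(i) If $q_0\preceq q_1$, then $\mathcal E(q_1-q_0,h)\ge0$ for $h\ge0$. If also $\tilde q_0\preceq\tilde q_1$, then $\mathcal E(q_1-q_0,\tilde q_1-\tilde q_0)\ge0$.

(ii) If $h\le h'$, $t\le t'$ and $q\preceq q'$, then $T(h+tq)\preceq T(h'+t'q')$.

(iii) The maximum $V(t,h)$ is attained and is upper semicontinuous. If $q$ attains it, then for all $t'\ge0$ and $g\ge0$,
$$V(t',h)\ge V(t,h)+(t'-t)\frac n2\mathcal E(q,q),\qquad V(t,h+g)\ge V(t,h)+n\mathcal E(q,g).$$

*Proof.* (i) The first claim is Jensen's inequality. For the second, take independent martingale pairs $(m_0,m_1)$ and $(\tilde m_0,\tilde m_1)$, and put $v_{ij}=W(m_i,\tilde m_j)$. Then $\mathbb Ev_{ij}\log v_{ij}=\mathbb Ev_{11}\log v_{ij}$. The double difference of $v\log v$ is therefore
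$$\mathbb E\,v_{11}\log\frac{v_{11}v_{00}}{v_{01}v_{10}}\ \ge\ \mathbb E\Big[v_{11}-\frac{v_{01}v_{10}}{v_{00}}\Big]=0.$$
The last equality holds because, given $(m_0,\tilde m_0)$, the variables $v_{01}$ and $v_{10}$ are independent with mean $v_{00}$. Terms with $v_{00}=0$ are zero. The same argument applies to $1-W$, and the rest of $\Phi$ is affine.

(ii) Thin the probes, and replace each probe $m'$ drawn from $q'$ by a coupled $m$. This turns $Y_{h'+t'q'}$ into $Y_{h+tq}$ without using $X$.

(iii) The maps $T$ and $\psi$ are weakly continuous. To see this, condition on the number of probes and sum over the answers, weighted by their probabilities. The fixed points thus form a closed set jointly in $(t,h,q)$, which gives attainment and semicontinuity once a fixed point exists.

Suppose that $q$ is comparable with $q^+=T(h+tq)$, and put $q^\theta=q+\theta(q^+-q)$. Then
$$\frac{d}{d\theta}\mathcal B_{t,h}(q^\theta)=tn\,\mathcal E\big(T(h+tq^\theta)-q^\theta,\ q^+-q\big)\ge0.$$
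Indeed, if $q\preceq q^+$ then $q^\theta\preceq q^+\preceq T(h+tq^\theta)$, so (i) applies. In the other case both differences are reversed.

The iterates of $q$ are therefore monotone, and $\mathcal B_{t,h}$ does not decrease along them. They converge, because integrals of continuous convex functions converge and differences of such functions are dense in $C(\mathcal P)$. The limit is a fixed point, so $V(t,h)\ge\mathcal B_{t,h}(q)$. The choice $q=\delta_\pi$ proves existence.

By (ii), a fixed point $q$ at $(t,h)$ is comparable with its image at $(t',h)$ and at $(t,h+g)$. Hence $V(t',h)\ge\mathcal B_{t',h}(q)$ and $V(t,h+g)\ge\mathcal B_{t,h+g}(q)$. By (i) and (ii), $\psi$ is convex along nonnegative directions. Its derivative at $h+tq$ is $n\mathcal E(q,\cdot)$, and the two inequalities follow. ∎

## Appendix B Proof of the doubling estimate

### B.1 Proof of Lemma 3.1

Put $u=(\tau Sn/N)^{1/12}$, so that $Nu^{12}\ge1$. Since $0\le F_N\le S$, we may assume that $t>0$ and that $u$ is below a small constant depending on $R$.

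Take two blocks of $N$ nodes. For $\theta\in[0,1]$, use rate $(1-\theta/2)tn/N$ within blocks and rate $\theta tn/(2N)$ between them. Then $\mathcal F=2NF_N(t)$ at $\theta=0$, and $\mathcal F=2NF_{2N}(t)$ at $\theta=1$.

Now give each node the data $Y_{s\iota}$ and pin the first $l$ nodes of each block. We average over $s$ uniform on $[0,u]$ and $l$ uniform on $\{0,\ldots,\lceil uN\rceil-1\}$. By (A.1) and (A.2), this changes $\mathcal F$ by at most $CuNS$. By symmetry, all unpinned nodes in both blocks have the same state $q^{(s)}=\mathrm{Law}(\mu_i)$, which also depends on $\theta$ and $l$.

**Lemma B.1 (Decoupling).** Fix $\theta\in(0,1)$. For distinct unpinned nodes $i,j$, in the same block or in different blocks, the average over $(s,l)$ of $|E_{ij}-\mathcal E(q^{(s)},q^{(s)})|$ is at most $CuS/n$.

By (A.1),
$$\frac{d\mathcal F}{d\theta}=\frac{tn}{2N}\Big(\sum_{\text{between}}E_{ij}-\sum_{\text{within}}E_{ij}\Big).$$
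The sums have $N^2$ and $N(N-1)$ terms. Only $O(uN^2)$ terms involve a pinned node, and each is at most $S/n$. Lemma B.1 therefore bounds the averaged derivative by $CuNS$. Integrating over $\theta$ proves Lemma 3.1. ∎

### B.2 A sampling lemma

Set
$$k=\lceil n\tau/u^3\rceil,\qquad L=\lceil1/u\rceil,\qquad\varepsilon=u^2.$$
Then $LkS\le4Nu^8$.

**Lemma B.2.** Let $(y_1,\ldots,y_k)\sim\pi^{\otimes k}$. Let $m\in\mathcal P$ be random, with arbitrary dependence on $y$, and suppose $\mathbb E\,\mathrm{KL}(m\|\pi)\le CS$. Then
$$\mathbb E\int\Big(\frac nk\sum_j\varphi(x,y_j)-2S\Big)_+m(dx)\le Cu^3S, \tag{B.1}$$
$$n\,\Big|\mathbb E\Big[\frac1k\sum_j\varphi(m,y_j)-\int\varphi(m,y)\,\pi(dy)\Big]\Big|\le CuS. \tag{B.2}$$

*Proof.* Put $f(x)=\tau^{-1}(\sum_j\varphi(x,y_j)-2kS/n)_+$. Since $e^v\le1+2v$ on $[0,1]$, (A2) gives $\mathbb Ee^{f(x)}\le2$ for each fixed $x$. Apply (DV) to $m$ and $\pi$, take expectations, and use Jensen's inequality. This gives $\mathbb E\int f\,dm\le CS$. Multiplying by $n\tau/k\le u^3$ proves (B.1).

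For $\xi\in\mathcal X^L$, let $\hat\xi$ be its empirical measure, and put
$$f(\xi)=\frac1k\sum_j\varphi(\hat\xi,y_j)-\int\varphi(\hat\xi,y)\,\pi(dy).$$
By convexity, $\varphi(\hat\xi,\cdot)$ is at most $\tau$ and has mean at most $S/n$. For fixed $\xi$ and $\alpha=u/\tau$, it follows that $\mathbb Ee^{\pm\alpha kf(\xi)}\le e^{k\alpha^2\tau S/n}$. Applying (DV) to $m^{\otimes L}$ and $\pi^{\otimes L}$ gives
$$\Big|\mathbb E\int f\,dm^{\otimes L}\Big|\le\frac{CLS}{\alpha k}+\frac{\alpha\tau S}n\le\frac{CuS}n.$$
Finally, Lemma A.1(iii) gives
$$0\le\int\varphi(\hat\xi,y)\,m^{\otimes L}(d\xi)-\varphi(m,y)\le Cu\int\varphi(x,y)\,m(dx).$$
The expected right side is at most $CuS/n$ when $y$ is integrated against $\pi$, by (A2). The same holds when $y$ is averaged over the $y_j$, by (B.1). This proves (B.2). ∎

### B.3 Proof of Lemma B.1

**Step 1: the posterior of a pair is nearly a product.** By symmetry, take $i$ last in its block and $j$ in position $l+1$ of its block. Then $I(X_i;X_j|D)$ is at most the increase of $I(X_i;D)$ when $l$ increases by one. By (A.2), its average over $l$ is at most $CS/(uN)$. Also $I(X;D|D^-)\le t_{ij}\bar\Phi\le2S/N$.

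By Lemma A.1(i), the squared oscillation of $W$ is at most $C\tau p$. Pinsker's inequality now gives, on average over $l$,
$$p^{-1}\,\mathbb E\big(\mathbb E[\Omega(i,j)|D^-]-W(\mu_i,\mu_j)\big)^2\le\frac{C\tau S}{uN}=\frac{Cu^{11}}n.$$
By Lemma A.1(ii) with $\alpha=u$, the average of $|E_{ij}-\mathbb E\varphi(\mu_i,\mu_j)|$ is at most $CuS/n$. It remains to replace $\mu_j$ by an independent copy.

**Step 2: probes made from posterior samples.** Fix a set $\Lambda$ of $k$ unpinned nodes in the block of $j$. Let $U$ be the unpinned nodes of the block of $i$ that lie outside $\Lambda$, so $|U|\ge N/2$. We use two laws for $\zeta=(x^1,\ldots,x^L)$:

- under $\mathbb P$, these are independent samples from the posterior of $X_\Lambda$ given $D$;
- under $\mathbb P'$, they are sampled in the same way from an independent copy of $D$.

Under both laws, each $x^a$ has law $\pi^{\otimes k}$, and $\zeta$ is independent of $X$ given $D$. Define
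$$z_v=\frac1L\sum_{a\le L}\delta_{x^a_v}\quad(v\in\Lambda),\qquad \hat h=\frac1k\sum_{v\in\Lambda}\delta_{z_v}.$$
Let $\hat g$ be the uniform measure on the $kL$ probes $\delta_{x_v^a}$.

For a measure $h$ determined by $\zeta$, give each node of $U$ additional data $Y_{\varepsilon h}$. Call all these data $Y$, and put
$$\mathcal K(h)=\mathbb E\log\frac{Z(D,Y)}{Z(D)},\qquad\mathcal L(h)=\varepsilon n\sum_{v\in U}\mathbb E\int\varphi(\mu_v,z)\,h(dz).$$
Primes denote the same quantities under $\mathbb P'$. Lemma A.1(iii) bounds the error from replacing a marginal by $L$ samples by $Cu\mathcal L(\hat g)$, and $\mathcal L(\hat g)\le C\varepsilon NS$ by (B.2). The same holds under $\mathbb P'$. Thus
$$\mathcal L(\hat h)=\varepsilon n|U|\,\mathbb E\varphi(\mu_i,\mu_j)+O(u^3NS),\qquad\mathcal L'(\hat h)=\varepsilon n|U|\,\mathcal E(q^{(s)},q^{(s)})+O(u^3NS). \tag{B.3}$$

**Step 3: $\mathcal K$ is close to $\mathcal L$.** This step applies to both laws. Condition on $D$, $\zeta$ and the new probes. The difference $\mathcal K(h)-\mathcal L(h)$ is the expected relative entropy between the joint law of the new answers and the product of its marginals.

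Forgetting the index $a$ of each probe turns the experiment for $\hat g$ into the experiment for $\hat h$. It does the same for the two product laws. By data processing,
$$0\le\mathcal K(\hat h)-\mathcal L(\hat h)\le\mathcal K(\hat g)-\mathcal L(\hat g).$$

We next replace $\hat g$ by $\iota$. By (A.2) and (B.2), $|\mathcal L(\hat g)-\mathcal L(\iota)|\le Cu^3NS$. Along the segment from $\iota$ to $\hat g$, the derivative of $\mathcal K$ is
$$\varepsilon n\sum_{v\in U}\mathbb E\int\varphi(m_v,z)\,(\hat g-\iota)(dz),$$
where $m_v$ is the posterior of $X_v$ given $(D,\zeta,Y)$. By independence of the labels, (A.2) and (B.1),
$$\sum_{v\in U}\mathbb E\,\mathrm{KL}(m_v\|\pi)\le I(X_U;D)+\varepsilon n\sum_{v\in U}\mathbb E\int\varphi(X_v,z)(\hat g+\iota)(dz)\le CNS.$$
The terms on the left are equal by symmetry, so (B.2) applies to each $m_v$. Hence $|\mathcal K(\hat g)-\mathcal K(\iota)|\le Cu^3NS$.

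For $h=\iota$, the additional data are less informative than raising $s$ to $s+\varepsilon$. Therefore
$$\mathcal K(\iota)-\mathcal L(\iota)\le\varepsilon nN\big(\mathcal E(q^{(s+\varepsilon)},\iota)-\mathcal E(q^{(s)},\iota)\big).$$
The function $s\mapsto\mathcal E(q^{(s)},\iota)$ is nondecreasing with values in $[0,S/n]$. The right side thus averages to at most $\varepsilon^2NS/u=u^3NS$. We conclude that, on average over $s$,
$$|\mathcal K(\hat h)-\mathcal L(\hat h)|+|\mathcal K'(\hat h)-\mathcal L'(\hat h)|\le Cu^3NS. \tag{B.4}$$

**Step 4: $\mathcal K(\hat h)$ is close to $\mathcal K'(\hat h)$.** Under $\mathbb P$, the samples are independent given $D$, and $(x^a,D)$ has the law of $(X_\Lambda,D)$. Hence
$$I(\zeta;\omega)\le L\,I(X_\Lambda;D)\le CLkS\le CNu^8.$$

Marton's inequality [18] states that any law $P$ can be coupled with a product law $Q$ on $d$ coordinates so that the expected number of differing coordinates is at most $\sqrt{d\,\mathrm{KL}(P\|Q)/2}$. Apply it conditionally on $\zeta$. We obtain $(\zeta,\omega,\omega')$ with $(\zeta,\omega)\sim\mathbb P$ and $(\zeta,\omega')\sim\mathbb P'$, such that $M=\{v:\omega_v\ne\omega_v'\}$ satisfies $\mathbb E|M|\le CNu^4$.

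Subadditivity and concavity of entropy give $H(M)\le CNu^4\log(1/u)\le CNu^3$. Consequently
$$I\big((M,\zeta);\omega\big)\le CNu^3,\qquad I\big((M,\zeta);\omega'\big)\le CNu^3. \tag{B.5}$$

Generate $Y$ in the two systems with common fresh randomness. After the answers involving $M$ are deleted, the two values of $\log Z(D,Y)$ agree. Also $\mathbb E\log Z(D)$ is the same in both. It therefore suffices to show $|\mathbb E\ell_M|\le Cu^3NS$ in each system.

Let $Q$ be the law under which $(M,\zeta)$ keeps its distribution but is independent of $\omega$, with $Y$ generated as before. By (B.5), the actual law has relative entropy at most $CNu^3$ with respect to $Q$. Both inequalities in (A.3) hold under $Q$.

An answer with mean $w$ has expected likelihood ratio $1+(w-p)^2/(p(1-p))\le1+C\Phi(w)$. Hence
$$\mathbb E_Q\exp\Big(\ell_M^*-C\sum_{v\in M}\Gamma_v\Big)\le1,$$
where
$$\Gamma_v=\sum_{v'\ne v}t_{vv'}\varphi(X_v,X_{v'})+n\int\varphi(X_v,z)\,(s\iota+\mathbf 1_{v\in U}\,\varepsilon\hat h)(dz).$$
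Applying (DV) to these three exponential moments gives
$$-CNu^3\le\mathbb E\ell_M\le C\,\mathbb E\sum_{v\in M}\Gamma_v+CNu^3.$$

Given $X_v$, the first sum in $\Gamma_v$ has mean at most $2S$ and variance at most $4\tau Sn/N=4u^{12}$. The term with $\iota$ is at most $S$. By convexity, the term with $\hat h$ is at most the same term with $\hat g$, which is controlled by (B.1) with $m=\mu_v$. Thus $\mathbb E(\Gamma_v-5S)_+\le Cu^3S$, and
$$\mathbb E\sum_{v\in M}\Gamma_v\le5S\,\mathbb E|M|+Cu^3NS\le Cu^3NS.$$

This proves $|\mathcal K(\hat h)-\mathcal K'(\hat h)|\le Cu^3NS$. Combine it with (B.3) and (B.4), and divide by $\varepsilon n|U|\ge u^2nN/2$. Together with Step 1, this proves Lemma B.1. ∎

## Appendix C Proof of the cavity formula

### C.1 Posteriors in the tree limit

In Sections C.1 and C.2 the model and $n$ are fixed and $N\to\infty$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on the model.

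Observe all pairs at a common rate at most $2n/N$, give each node $Y_h$, and pin each node independently with probability $1-e^{-s}$. Let $q^{(s)}=\mathrm{Law}(\mu_1)$, and let $\mu_{1\ldots k}$ be the joint posterior of $X_1,\ldots,X_k$.

**Lemma C.1.** Fix $k$ and a continuous function $\chi$ of a probability measure on $\mathcal X^k$. Then
$$I(X_1;X_2,\ldots,X_{k+1}|D)\to0,\qquad\mathbb E\chi(\mu_{1\ldots k})-\int\chi(m_1\otimes\cdots\otimes m_k)\,d(q^{(s)})^{\otimes k}\to0$$
in $L^1([0,1],ds)$, uniformly in the rate and in $h$ of bounded mass.

*Proof.* Let $g(l)$ be the information about $X_1$ in the data when exactly $l$ other nodes are pinned, extended as a constant for $l\ge N-1$. It is nondecreasing, and bounded by (A.2). If node 1 is pinned, the conditional information in the lemma is zero. Otherwise, with $l$ pins, it is at most $g(l+k)-g(l)$. The probability of exactly $l$ other pins integrates to $O(1/N)$ over $s\in[0,1]$, uniformly in $l$. Summing over $l$ proves the first claim.

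By the chain rule and Pinsker's inequality, we may now replace $\mu_{1\ldots k}$ by $\mu_1\otimes\cdots\otimes\mu_k$. By exchangeability, it remains to show that $N^{-1}\sum_i\kappa(\mu_i)$ concentrates around its mean for every $\kappa\in C(\mathcal P)$.

First take $\kappa(m)=\Phi(\int f\,dm)$ with $f:\mathcal X\to(0,1)$ continuous. The function $\gamma(s)=\mathbb E\kappa(\mu_1)$ is bounded and nondecreasing. Give each node $\mathrm{Poisson}(\varepsilon)$ further answers with mean $f(X_i)$, call them $Y$, and put
$$\Xi=\mathbb E[\log Z(D,Y)-\log Z(D)\mid D].$$
By Section A.1, $\Xi\ge\varepsilon\sum_i\kappa(\mu_i)$. Pinning every node that receives an answer is more informative than $Y$, so $\mathbb E\Xi\le\varepsilon N\gamma(s+\varepsilon)$.

The variable $\ell_{\{i\}}$ is at most $\log(1/p)$ times the number of answers at $i$, and (A.3) controls its lower tail. Hence $\mathbb E\ell_{\{i\}}^2=O(1)$. The Efron–Stein inequality, applied to both logarithms, gives $\mathrm{Var}(\Xi)=O(N)$. Therefore
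$$\mathbb E\Big|\frac1N\sum_i\kappa(\mu_i)-\gamma(s)\Big|\le2\big(\gamma(s+\varepsilon)-\gamma(s)\big)+O\Big(\frac1{\varepsilon\sqrt N}\Big).$$
Integrate over $s$, and let $N\to\infty$ and then $\varepsilon\to0$.

Finally, these functions $\kappa$ span a dense subspace of $C(\mathcal P)$. Take $f=1/3+\alpha f_0$ and differentiate at $\alpha=0$. Since $\Phi^{(d)}(1/3)\ne0$ for $d\ge2$, the closed span contains $(\int f_0\,dm)^d$. By polarization it contains all products of at least two such integrals, in which constant factors are allowed. The Stone–Weierstrass theorem applies. ∎

Since $D$ and $D^-$ give different posteriors with probability $O(1/N)$, we obtain, in the same sense,
$$E_{12}=\mathcal E(q^{(s)},q^{(s)})+o(1). \tag{C.1}$$

### C.2 Proof of Lemma 3.2

Fix $\xi\in(0,1)$. Let $\tilde F_N(t,h)$ be the average of $\mathcal F/N$ over $s\in[0,\xi]$, at rate $tn/N$. By (A.2), $|\tilde F_N(t,0)-F_N(t)|\le2S\xi$.

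**Upper bound.** Take $h=0$. Let $q^{(s)}$ be the state in the intermediate system with $N$ nodes and rate $tn/(N+1)$. By monotonicity of $E_{ij}$ and (C.1), raising the rate to $tn/N$ adds at least $\frac{tn}2\mathcal E(q^{(s)},q^{(s)})+o(1)$ to $\mathcal F$.

Instead, add node $N+1$ to the intermediate system. Its number of observed pairs tends to $\mathrm{Poisson}(tn)$. Suppose it is unpinned, and condition on that number. The increase in $\mathcal F$ and the law of the new posterior are continuous functions of the joint posterior of its partners. At a product measure they are the corresponding quantities of the one-node problem. By Lemma C.1, they equal $\psi(tq^{(s)})$ and $T(tq^{(s)})$ up to $o(1)$.

The new node is pinned with probability at most $\xi$, and then it adds at most $2S$. Thus
$$(N+1)\tilde F_{N+1}(t,0)-N\tilde F_N(t,0)\le\frac1\xi\int_0^\xi\mathcal B_{t,0}(q^{(s)})\,ds+2S\xi+o(1).$$

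In the enlarged system, nodes $1$ and $N+1$ have the same state. The new data say less about $X_1$ than the labels of the partners do, and node 1 is a partner with probability $O(1/N)$. By the first claim of Lemma C.1, this common state is $q^{(s)}+o(1)$.

Hence the bounded-Lipschitz distance between $q^{(s)}$ and $T(tq^{(s)})$ is $O(\xi)+o(1)$, in measure in $s$. By compactness, the supremum of $\mathcal B_{t,0}$ over states with this distance at most $\delta$ tends to $V(t)$ as $\delta\to0$. Summing the increments over $N$ and letting $\xi\to0$ gives $\limsup F_N(t)\le V(t)$.

**Lower bound.** Now let $q^{(s)}$ be the state at rate $tn/N$ with side data $Y_h$, and let $\bar q$ be its average over $s\in[0,\xi]$. The states $q^{(s)}$ are totally ordered, so Lemma A.3(i) gives
$$\frac1\xi\int_0^\xi\mathcal E(q^{(s)},q^{(s)})\,ds-\mathcal E(\bar q,\bar q)=\frac1{2\xi^2}\iint\mathcal E\big(q^{(s)}-q^{(s')},q^{(s)}-q^{(s')}\big)\,ds\,ds'\ge0.$$
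By (A.1) and (C.1), uniformly for $t\le2$ and bounded $|h|$,
$$\partial_t\tilde F_N\ge\frac n2\mathcal E(\bar q,\bar q)-o(1),\qquad\partial_g\tilde F_N=n\mathcal E(\bar q,g). \tag{C.2}$$

Fix $\delta>0$. Choose a finite set $\mathcal N\subset\mathcal P$ such that each $z\in\mathcal P$ has some $z'\in\mathcal N$ with $n\sup_m|\varphi(m,z)-\varphi(m,z')|\le\delta$. For $t\in[0,2]$ and $h\ge0$ supported on $\mathcal N$, put
$$\Psi(t,h)=V(t,h)-\tilde F_N(t,h)-\delta|h|-4\delta t.$$
We have $V(t,h)\le\psi(h)+2S$ and $\tilde F_N(t,h)\ge\psi(h)=V(0,h)$, while $\Psi(0,0)=0$. So $\Psi$ attains its maximum at some $(t,h)$ with $|h|\le2S/\delta$.

Suppose $t>0$, and let $q$ attain $V(t,h)$. Increasing $h$ at a point $z\in\mathcal N$ cannot increase $\Psi$. By Lemma A.3(iii) and (C.2), $n\mathcal E(q-\bar q,\delta_z)\le\delta$. The bound $3\delta$ then holds for every $z\in\mathcal P$. Integrating against $(q+\bar q)/2$ gives
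$$\frac n2\mathcal E(q,q)-\frac n2\mathcal E(\bar q,\bar q)\le3\delta.$$
Decreasing $t$ cannot increase $\Psi$ either. By the same two results,
$$\frac n2\mathcal E(q,q)\ge\partial_t\tilde F_N+4\delta\ge\frac n2\mathcal E(\bar q,\bar q)+4\delta-o(1).$$
This is a contradiction for large $N$.

The maximum is therefore at $t=0$, where $\Psi\le0$. Thus $V(t)\le F_N(t)+2S\xi+8\delta$ for large $N$. Let $\delta,\xi\to0$. ∎

### C.3 Proof of Theorem 3.3

The claims are trivial if $\tau S>1$, so assume $\tau S\le1$. Sum Lemma 3.1 over $N=2^jn$, $j\ge0$, and apply Lemma 3.2. This gives
$$|F_n(t)-V(t)|\le CS(\tau S)^{1/12}.$$
Since $I(X;A_t)/n=t(n-1)\bar\Phi/2-F_n(t)$ and $\bar\Phi\le S/n\le S\tau$, the first claim follows.

By (A.1), $F_n$ is convex with left derivative $\frac{n-1}2(\bar\Phi-r_n^-(t))$. By Lemma A.3(iii), $V$ has subgradient $\frac n2(\bar\Phi-r^*(t))$ at $t$. Comparing difference quotients on $[t-\beta,t]$ and $[t,t+\beta]$ gives the second claim for $r_n^-(t)$.

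Take $[a,b]$ to be the smallest interval containing $p$ and the range of $W$. If it is a point, all risks vanish. Otherwise $\eta\le C\tau$ by Lemma A.1(i), and (A.4) transfers the bounds to $r_n(t)$. ∎

## Appendix D Proof of Theorem 4.1

Revealing $X_2,\ldots,X_n$ shows that $r_n^-(1)\ge r^{\rm or}_{n-2}\ge r_n^{\rm or}$. With (A.4), this is the lower bound.

Let $J_k$ be the information about one label in its edges to $k$ labelled nodes. The increments $J_{k+1}-J_k=r_k^{\rm or}$ are nonincreasing and at most $r_\varnothing$. Put $J(x)=\mathbb EJ_{\mathrm{Poisson}(x)}$. We may assume $\eta<1/4$, since otherwise the upper bound is trivial. We claim that for $t\le1$ and $x=t(n-1)/2$,
$$(1-2\sqrt\eta)\,J(x)\le\frac1nI(X;A_t)\le J_{n-1}. \tag{D.1}$$
The right inequality follows from $I(X;A)\le\sum_iI(X_i;A|X_{-i})$.

For the left inequality, observe each pair with probability $\theta t$. Give each node its edges to $\mathrm{Poisson}((1-\theta)x)$ fresh labelled nodes, and pin each node with probability $s$. Let $nf(\theta,s)$ be the information about $X$ in the data $D$, conditional on the pins. Then $f(0,s)=(1-s)J(x)$ and $f(1,s)\le I(X;A_t)/n$.

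Put $H_0=H(A(1,2)|X)$. Let $B$ be the edge indicator between node 1 and a fresh node with label $y$, and put $\gamma(\theta,s)=H(B|D,y)-H_0$. This is nonnegative and nonincreasing in $s$. By the chain rule,
$$\partial_\theta f=x\big(H(A(1,2)|D^-)-H_0-\gamma(\theta,s)\big).$$

Let $D_0$ be the data that do not involve node 2. For $i\ge3$, let $O_i$ independently reveal $X_i$ with probability $\eta$. Then
$$H(A(1,2)|D^-)\ge H\big(A(1,2)\mid D_0,X_2,(A(2,i))_{i\ge3}\big)\ge H\big(A(1,2)\mid D_0,X_2,(O_i)_{i\ge3}\big).$$
The first inequality holds because conditioning reduces entropy, and the side data of node 2 are irrelevant given $X_2$. For the second, replace $A(2,i)$ by $O_i$ one index at a time, applying Lemma A.2 conditionally on everything else.

In the last expression, $X_2$ is independent of $(X_1,D_0,(O_i))$, so it acts as a fresh label. The data $(D_0,(O_i))$ are less informative than $D$ with pinning probability $s+\eta$. Hence
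$$\partial_\theta f\ge x\big(\gamma(\theta,s+\eta)-\gamma(\theta,s)\big).$$
The average of the right side over $s\in[0,\sqrt\eta]$ is at least $-x\sqrt\eta\,\gamma(\theta,0)$. Keeping only the side data of node 1 shows that $\gamma(\theta,0)\le J'((1-\theta)x)$. Integrating over $\theta$ therefore loses at most $\sqrt\eta\,J(x)$, which proves (D.1).

Finally, $I(X;A_t)$ is concave in $t$, with left derivative $\binom n2r_n^-(t)$. Also $J(k)\le kr_\varnothing$, and $J(k)\ge J_k-r_\varnothing\sqrt k/2$. Apply (D.1) at $t=1$ and $t=1-\beta$:
$$\frac{\beta(n-1)}2\,r_n\le J_{n-1}-J_k+\big(2k\sqrt\eta+\sqrt k/2\big)r_\varnothing\le(n-1)\Big(r_k^{\rm or}+\big(\sqrt\eta+n^{-1/2}\big)r_\varnothing\Big).$$
This is the upper bound. ∎

## Appendix E Proofs under MMSB

### E.1 Proof of Theorem 5.1

Put $p=p_{\rm out}$, $\Delta=p_{\rm in}-p_{\rm out}$ and $\sigma^2=p(1-p)$. Uniformly in $v,v'\in[0,1]$,
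$$n\,\mathrm{kl}(p+\Delta v\,\|\,p+\Delta v')=(\lambda+o(1))K\log K\,(v-v')^2. \tag{E.1}$$
Since $\int(x'y)^2\pi(dy)\le\int x'y\,\pi(dy)=1/K$, Theorem 3.3 applies with $\tau$ of order $K\log K/n$ and $S$ of order $\log K$. Its error is $o(\log K)$.

For two nodes, the events that a given index $c_a$ of the first equals a given index of the second are pairwise independent and have probability $1/K$. Hence $\mathbb E(X_1'X_2)^2=b_0^2/K+O(K^{-2})$. Both $n\bar\Phi$ and $nr_\varnothing$ equal $(\lambda b_0^2+o(1))\log K$.

We prove the limit for the information at rate one. At rate $t\in(0,2]$ the same proof applies with $t\lambda$ in place of $\lambda$.

**Upper bound.** Form $\tilde X_i$ by dropping the weights below $\theta$ and rounding the others down to a fixed grid. Then $H(\tilde X_i)\le\nu([\theta,1])\log K+O(1)$, and
$$I(\Pi;A)\le nH(\tilde X_1)+\binom n2\,\mathbb E\,\mathrm{kl}\big(W(X_1,X_2)\,\|\,W(\tilde X_1,\tilde X_2)\big).$$
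Use (E.1) and pairwise independence, and then refine the grid. This gives
$$\limsup\frac{I(\Pi;A)}{n\log K}\le\nu([\theta,1])+\frac\lambda2(b_0^2-b_\theta^2).$$
The infimum over $\theta$ is $\lambda b_0^2/2-G(\lambda)$.

**Lower bound.** By Theorem 3.3, it suffices to show that $\mathcal B_{1,0}(q)\le(G(\lambda)+o(1))\log K$ uniformly over states $q$.

Identify a probe with its mean vector $z$, and put $Q=\int zz'\,q(dz)$. This matrix has nonnegative entries and row sums $1/K$. Let $s_k=KQ(k,k)\in[0,1]$, and let $\langle\cdot\rangle$ denote the average over $k\le K$. By (E.1),
$$\frac{n\mathcal E(q,q)}{\log K}=(\lambda+o(1))K\|Q\|_F^2\ge\lambda\langle s_k^2\rangle-o(1),\qquad\frac{n\mathcal E(\iota,q)}{\log K}=\lambda b_0\langle s_k\rangle+o(1). \tag{E.2}$$
Also $\psi(q)=n\mathcal E(\iota,q)-I(X;Y_q)$. We claim that
$$\frac{I(X;Y_q)}{\log K}\ge\Big\langle\int\min(\lambda w^2s_k,1)\,\nu(dw)\Big\rangle-o(1). \tag{E.3}$$

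Condition on the weights, and fix an index $a$ with weight $w$. Let $B_z$ be the answer to probe $z$, and put
$$L_k=\frac{\Delta}{\sigma^2}\sum_zz(k)(B_z-p).$$
Given $X=x$, this is a compound Poisson variable with mean $(2\lambda+o(1))K\log K\,(Qx)(k)$ and variance $O(\log K)$. Since $\Delta/\sigma^2\to0$, Taylor expansion gives, uniformly,
$$\log\mathbb E[e^{wL_k}|x]=\big(2\lambda wK(Qx)(k)+\lambda w^2s_k+o(1)\big)\log K.$$

Apply (DV) to the joint and product laws of $(c_a,Y_q)$, with
$$f(k,Y_q)=\min\{wL_k-\lambda w^2s_k\log K,\ \log K\}.$$
Under the joint law, $K(Qx)(c_a)\ge ws_{c_a}$. Hence $\mathbb Ef\ge(\langle\min(\lambda w^2s_k,1)\rangle-o(1))\log K$.

Under the product law, $K(Qx)(k)$ has mean $1/K$, so it exceeds a fixed $\xi>0$ with probability at most $1/(\xi K)$. Hence $\mathbb Ee^f\le\xi^{-1}+K^{2\lambda\xi+o(1)}$. As $\xi$ is arbitrary, given the weights,
$$I(c_a;Y_q)\ge\big(\langle\min(\lambda w^2s_k,1)\rangle-o(1)\big)\log K.$$

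The $c_a$ are independent, so $I(X;Y_q)$ is at least the expected sum of these informations over the at most $1/\xi$ indices with $w_a\ge\xi$. The other indices contribute at most $\lambda\xi$ to the right side of (E.3). This proves (E.3).

Combining (E.2) and (E.3),
$$\frac{\mathcal B_{1,0}(q)}{\log K}\le\sup_{s\ge0}\Big\{\int(\lambda sw^2-1)_+\,\nu(dw)-\frac{\lambda s^2}2\Big\}+o(1).$$
The integral equals $\sup_{\theta>0}\{\lambda sb_\theta-\nu([\theta,1])\}$. Maximizing over $s$ first gives $G(\lambda)$, as required.

**The risk.** We have shown that the convex functions $F_n(t)/\log K$ converge to $G(t\lambda)$. If $G$ is differentiable at $\lambda$, their left derivatives at $t=1$ converge to $\lambda G'(\lambda)$. With (A.4), this gives $r_n/r_\varnothing\to1-2G'(\lambda)/b_0^2$, and (E.1) converts the result to squared error. Finally, $G(\lambda)>0$ exactly when $\lambda>\lambda_c$. ∎

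### E.2 Proof of Corollary 5.2

(i) Here $\nu=d\,\delta_{1/d}$ and $b_0=1/d$, so $G(\lambda)=(\lambda/(2d^2)-d)_+$. This gives the two limits.

For the oracle, choose $t$ with $d^3/\lambda<t<c$. Apply (E.3) with $q=\iota$, for which $s_k\to1/d$, and with $t\lambda$ in place of $\lambda$. In the notation of Appendix D, concavity gives
$$J_{\lceil tn\rceil}\ge J(tn)\ge(d-o(1))\log K.$$
Every $J_k$ is at most $d\log K$. Since the increments are nonincreasing, $r^{\rm or}_{\lfloor cn\rfloor}=o(\log K/n)=o(r_\varnothing)$. For $c>1/2$, any $\lambda\in(d^3/c,2d^3)$ now contradicts step 2.

(ii) The stick-breaking construction [24] writes the Dirichlet vector in the form of Section 5. A size-biased weight has the $\mathrm{Beta}(1,\alpha)$ law, which gives $\nu$.

Since $\nu$ has infinite mass, for bounded $\lambda$ the supremum defining $G$ can be restricted to $\theta\ge\theta_0>0$. Hence $2G'(\lambda)\le b_{\theta_0}^2<b_0^2$. On the other hand, $G'(\lambda)\ge G(\lambda)/\lambda\to b_0^2/2$ as $\lambda\to\infty$.

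For $\alpha=1$, we have $\nu([\theta,1])=\log(1/\theta)$ and $b_\theta=(1-\theta^2)/2$. Setting $y=\theta^2$ gives the stated $\lambda_c$. ∎
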